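# Variational Inference Beyond Log-Concavity: Exponential Separations Between Wasserstein and Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) minimizes a free energy either in Wasserstein space or in the parameter space of a family with tractable densities. For Gaussian families and strongly log-concave targets, Kim et al. (2026) proved the same guarantee for both approaches and attributed the earlier gap to the gradient estimator. We show that the approaches are exponentially far apart once log-concavity is relaxed to a log-Sobolev inequality.

First, we give a planar target at inverse temperature $\beta$, with condition number independent of $\beta$, on which proximal gradient descent takes $O(\log\beta)$ iterations in the Wasserstein geometry and $e^{\Omega(\beta)}$ iterations in the triangular geometry that extends the Cholesky parametrization. Both algorithms use exact gradients.

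Second, no parametrization or estimator closes the gap in high dimension. With condition number $\kappa$, any method that reports its own density needs $\kappa^{c\min\{d,\kappa^c\}}/d$ queries, of any derivative order, to reach worst-case KL divergence below $(1-\delta)\frac d2\log\kappa$. This covers normalizing flows that call the target while sampling. The same bound holds for the variational gap of importance-weighted, annealed and diffusion-based objectives. An isotropic Gaussian attains the constant $1/2$, whereas the Langevin discretization of the Wasserstein flow reaches any accuracy at polynomial cost.

## 1 Introduction

Variational inference (VI; Jordan et al., 1999) approximates a target $\pi=e^{-U}/Z$ on $\mathbb R^d$ when the potential $U$ can be evaluated but $Z$ is unknown. It solves
$$
\operatorname*{minimize}_{q\in\mathcal Q}\ \big\{\mathcal F(q)=\mathcal E(q)+\mathcal H(q)=\mathrm{KL}(q,\pi)-\log Z\big\},
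$$
where $\mathcal E$ is the energy and $\mathcal H$ is the Boltzmann entropy.

Two kinds of gradient method are in use. Black-box VI (BBVI; Ranganath et al., 2014) parametrizes $q$ and descends an estimate of $\mathcal F$ in the parameters. Its families range from Gaussians to normalizing flows (Rezende & Mohamed, 2015). Wasserstein VI discretizes the gradient flow of $\mathcal F$ in the space of measures (Jordan et al., 1998; Wibisono, 2018; Lambert et al., 2022).

Does working in measure space give any advantage? The available evidence suggests little. Hoffman & Ma (2020) and Yi & Liu (2023) relate the two dynamics in continuous time. For Gaussian $q$ and strongly convex $U$, Kim et al. (2026) prove identical iteration bounds when both algorithms use Price's gradient estimator. They leave open whether measure-space algorithms can be more effective.

Our starting point is an observation in their analysis: the Euclidean distance between Cholesky parameters is the cost of a coupling. That coupling is the Knothe–Rosenblatt coupling, which exists for arbitrary densities. Both algorithms therefore extend to unrestricted families, where they can be compared on targets that are far from log-concave. The natural assumption in that setting is a log-Sobolev inequality (LSI).

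In this work, we prove two separations under an LSI. The first holds the objective, family, initialization and gradients fixed and changes only the geometry. The second applies to all parametrizations and estimators at once. It determines, to leading order, the best worst-case KL divergence that an efficient method with a tractable density can achieve. Table 1 collects the results.

**Table 1.** Overview of results. The first two rows concern the planar target of Theorem 1. The other rows are worst cases under Assumption 1.

| Algorithm | Space | Access to $U$ | KL divergence | Cost | Reference |
|---|---|---|---|---|---|
| WPGD | measures | exact gradient | $\le\epsilon$ | $O(\log(\beta/\epsilon))$ steps | Theorem 1 |
| PGD | triangular maps | exact gradient | $\ge c\beta$ | up to $e^{c\beta}$ steps | Theorem 1 |
| Langevin | measures | $\nabla U$ | $\le\epsilon$ | $\widetilde O(\kappa^2d/\epsilon)$ queries | Vempala & Wibisono (2019) |
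| Any explicit method | any | all derivatives | $\ge(1-\delta)\frac d2\log\kappa$ | up to $\kappa^{c\min\{d,\kappa^c\}}/d$ queries | Theorem 2 |
| Isotropic Gaussian | $\mathbb R^d$ | $\nabla U$ | $\le\frac d2\log\kappa+2d$ | $O(\kappa^2\log 2\kappa)$ queries | Proposition 2 |

## 2 Background

**Notation.** We identify measures with their densities. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $t_+=\max\{t,0\}$ and $\varphi=\mathrm{Normal}(0,\mathrm I_d)$. The push-forward of $q$ by $T$ is $T_\#q$. The relative Fisher information is $\mathrm{FI}(q,\pi)=\mathbb E_q|\nabla\log(q/\pi)|^2$.

### 2.1 Problem Setup

The two parts of the free energy are
$$
\mathcal E(q)=\int U\,\mathrm dq,\qquad \mathcal H(q)=\int\log q\,\mathrm dq .
$$
As in Diao et al. (2023) and Kim et al. (2026), we take a gradient step on $\mathcal E$ and a proximal step on $\mathcal H$.

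### 2.2 Wasserstein Variational Inference via Proximal Gradient Descent

Wasserstein proximal gradient descent (WPGD; Salim et al., 2020) iterates
$$
q_{t+1}=\operatorname*{argmin}_q\Big\{\gamma_t\mathcal H(q)+\tfrac12\mathrm W_2\big(q,(\mathrm{Id}-\gamma_t\nabla U)_\#q_t\big)^2\Big\}.
$$
Replacing the proximal step by the heat flow gives the Langevin algorithm (Wibisono, 2018),
$$
X_{t+1}=X_t-\gamma\nabla U(X_t)+\sqrt{2\gamma}\,\xi_t,\qquad \xi_t\sim\varphi .
$$
It uses one gradient per step and never computes the density of $X_t$.

### 2.3 Black-Box Variational Inference via Proximal Gradient Descent

Let $\Lambda\subset\mathrm L^2(\varphi;\mathbb R^d)$ be the cone of triangular maps: $T_i$ depends only on $z_1,\dots,z_i$ and is nondecreasing in $z_i$. These are the autoregressive flows. Every density with a finite second moment equals $T_\#\varphi$ for some $T\in\Lambda$, and
$$
\mathcal H(T_\#\varphi)=\mathcal H(\varphi)-\sum_i\mathbb E_\varphi\log\partial_iT_i
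$$
(Bogachev et al., 2005). Proximal gradient descent (PGD) in this parameter space is
$$
T_{t+1}=\operatorname*{argmin}_{T\in\Lambda}\Big\{\gamma_t\mathcal H(T_\#\varphi)+\tfrac12\mathbb E_\varphi\big|T-T_t+\gamma_t\nabla U(T_t)\big|^2\Big\},\qquad q_t=(T_t)_\#\varphi. \tag{1}
$$
On affine maps $T(z)=m+Cz$, this is the Cholesky algorithm of Domke (2020) and Kim et al. (2026) with exact gradients.

The step (1) splits into one-dimensional problems. For $S\in\mathrm L^2(0,1)$, let $\operatorname{prox}_\gamma(S)$ minimize
$$
\tfrac12\int_0^1(T-S)^2-\gamma\int_0^1\log T'
$$
over nondecreasing $T\in \mathrm L^2(0,1)$, where $T'$ is the almost-everywhere derivative. The functional $-\int\log T'$ is the entropy of the law with quantile function $T$, and it is convex and lower semicontinuous. Hence $\operatorname{prox}_\gamma$ is well defined and 1-Lipschitz. After transforming each $z_i$ monotonically to a uniform variable $u_i$, (1) reads
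$$
T_{t+1,i}(u_{<i},\cdot)=\operatorname{prox}_{\gamma_t}\Big(T_{t,i}(u_{<i},\cdot)-\gamma_t\,\mathbb E\big[\partial_iU(T_t)\mid u_{<i},\,u_i=\cdot\,\big]\Big). \tag{2}
$$

If $\mu\mathrm I\preceq\nabla^2U\preceq L\mathrm I$, then (1) is proximal gradient descent on a strongly convex problem in a Hilbert space. It converges in $O((L/\mu)\log(1/\epsilon))$ steps, as does WPGD (Salim et al., 2020). The parity found by Kim et al. (2026) thus persists beyond Gaussians while $U$ is strongly convex.

### 2.4 General Black-Box Methods

A *local query* at $x$ returns the germ of $U$ at $x$. This includes the value, gradient, Hessian and every higher derivative that exists, so it supports the score, reparametrization and Price estimators.

**Definition 1.** A *method with budget $Q$* is a measurable randomized algorithm that makes at most $Q$ adaptive local queries and returns a free energy estimate $\widehat{\mathcal F}\in(-\infty,+\infty]$. On a given class of potentials:

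- It is **certified** if $\mathbb E\,e^{-\widehat{\mathcal F}}\le Z$ for every $U$ in the class.
- It is **explicit** if its randomness consists of a training seed and sampling noise, it also returns a point $X$ whose law given the seed has a density $q$, and $\widehat{\mathcal F}=U(X)+\log q(X)$.

Explicit methods are certified, since $\mathbb E_q[e^{-U}/q]\le Z$. They include Gaussians, mixtures and normalizing flows, trained by any procedure. The budget counts training and one draw together. A flow may therefore evaluate derivatives of $U$ inside its layers, and need not store a description of the target.

Certified methods further include importance weighting (Burda et al., 2016), annealed importance sampling (Neal, 2001), auxiliary-variable bounds (Salimans et al., 2015) and discrete-time diffusion samplers (Vargas et al., 2023). In each case $e^{-\widehat{\mathcal F}}$ is an importance weight, and $\mathbb E\widehat{\mathcal F}+\log Z$ is the variational gap.

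## 3 Theoretical Analysis

### 3.1 Theoretical Setup

**Assumption 1.** The potential $U\in C^2(\mathbb R^d)$ satisfies $\|\nabla^2U\|\le L$ and $|\nabla U(0)|^2\le Ld$, and $\pi$ satisfies the LSI
$$
\mathrm{KL}(q,\pi)\le\frac1{2\mu}\mathrm{FI}(q,\pi)\quad\text{for all }q .
$$

We write $\kappa=L/\mu$. The LSI holds whenever $U$ is $\mu$-strongly convex. The condition at the origin only supplies a reasonable starting point. Methods may know $d$, $\mu$ and $L$.

Measure-space algorithms are efficient under this assumption.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) WPGD with $\gamma_t=1/(2L)$ satisfies $\mathrm{KL}(q_t,\pi)\le(1+\frac1{9\kappa})^{-t}\,\mathrm{KL}(q_0,\pi)$.*

*(b) For $\epsilon\in(0,d]$, the Langevin algorithm reaches KL divergence $\epsilon$ with $\lceil16\kappa^2d\epsilon^{-1}\log(10\kappa d/\epsilon)\rceil$ gradient queries.*

Part (b) is due to Vempala & Wibisono (2019). Part (a) is the usual Łojasiewicz argument; see Luu et al. (2024) for closely related results. Both are verified in Appendix B.1.

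### 3.2 Main Results

The first result isolates the effect of geometry.

**Theorem 1 (Geometry).** *There are a smooth $V:\mathbb R^2\to\mathbb R$ with a single critical point and constants $c,C,\mu_0,L_0>0$ such that the following holds for all $\beta\ge C$. The potential $U=\beta V$ satisfies Assumption 1 with $\mu=\beta\mu_0$ and $L=\beta L_0$. Starting from $q_0=\varphi$:*

*(a) For $\epsilon\in(0,1)$, WPGD with $\gamma_t=1/(2L)$ satisfies*
$$
t\ge C\log(\beta/\epsilon)\quad\Rightarrow\quad\mathrm{KL}(q_t,\pi)\le\epsilon .
$$
*(b) PGD with any step sizes $\gamma_t\in(0,1/L]$ satisfies*
$$
t\le e^{c\beta}\quad\Rightarrow\quad\mathrm{KL}(q_t,\pi)\ge c\beta\ \text{ and }\ \mathrm{TV}(q_t,\pi)\ge0.8 .
$$

*Proof.* See Appendix B.3.

The condition number does not depend on $\beta$, the family contains the target, and neither algorithm has gradient noise. The potential is even an isotropic quadratic near its minimizer, as for a posterior that is asymptotically Gaussian in the sample size $\beta$.

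Theorem 1 fixes the optimizer and the order of the coordinates. One might hope to recover by reordering, stacking layers or changing the estimator. In high dimension, none of these changes suffices.

**Theorem 2 (All parametrizations and estimators).** *For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds when $d\ge C$ and $\kappa\ge C$. Consider a method that is certified on the potentials satisfying Assumption 1 and has budget*
$$
Q\le\frac1d\,\kappa^{\,c\min\{d,\,\kappa^c\}} .
$$
*Then, for some such potential,*
$$
\widehat{\mathcal F}+\log Z\ \ge\ (1-\delta)\,\frac d2\log\kappa
$$
*both in expectation and with probability at least $1-\delta$. If the method is explicit, then*
$$
\mathbb E\,\mathrm{KL}(q,\pi)\ge(1-\delta)\,\frac d2\log\kappa\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(q,\pi)\ge1-\delta .
$$

*Proof.* See Appendix B.6.

The budget is superpolynomial in $d$ and $\kappa$ once $\kappa\ge(\log d)^{1/c}$, and it equals $\kappa^{cd}/d$ once $\kappa\ge d^{1/c}$. On the same targets, the Langevin algorithm has polynomial cost. The accuracy threshold is also sharp.

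**Proposition 2.** *Under Assumption 1, $O(\kappa^2\log2\kappa)$ gradient queries suffice to find $q=\mathrm{Normal}(m,\mathrm I_d/L)$ with*
$$
\mathbb E\,\mathrm{KL}(q,\pi)\le\frac d2\log\kappa+2d .
$$

*Proof.* See Appendix B.1.

For budgets between those of Proposition 2 and Theorem 2, the minimax KL divergence of explicit methods is therefore $\frac d2\log\kappa$ up to a factor $1\pm\delta$, for large $\kappa$. In the worst case, no flow improves on an isotropic Gaussian to leading order.

The closest query lower bound for VI that we know is the $\kappa^{1-o(1)}$ bound of Park et al. (2026), for Gaussian families and strongly log-concave targets. Exponential bounds are known for sampling without isoperimetry (He & Zhang, 2025), but those instances also defeat the Langevin algorithm. Using statistical physics, Ghio et al. (2024) predicted regimes in which Langevin dynamics succeeds while flow-based and autoregressive samplers fail. Montanari & Vu (2025) derive a related obstruction for diffusions from conjectured information–computation gaps. Theorem 2 is unconditional, holds under an LSI and does not depend on an architecture.

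### 3.3 Proof Sketch

**The planar target.** Set $w=1/100$ and choose smooth functions $h,\chi:\mathbb R\to\mathbb R$ as follows.

- $h$ is odd, vanishes near $0$, is constant on $[1,\infty)$ and satisfies $|h|\le11$. Moreover, $9\le h\le10$ on $[w,\infty)$ and $h(y)=10-y$ on $[w,2w]$.
- $\chi$ is even, takes values in $[0,1]$, equals $1$ on $[-6,6]$, vanishes outside $[-30,30]$ and satisfies $|\chi'|\le1/22$.

Define
$$
\Psi(x,y)=\big(x-\chi(x)h(y),\ y\big),\qquad V=\tfrac12|\Psi|^2. \tag{3}
$$
A particle with $y>2w$ must travel to $x\approx10$ before it can descend to the origin. A particle with $y<-2w$ must travel to $x\approx-10$. The Wasserstein geometry moves these groups separately. A triangular map gives the same $x$ to all particles that share $z_1$, so the two forces cancel. The remaining route crosses a barrier, and the next lemma shows that the entropy step carries exponentially little mass over it.

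**Lemma 1.** *Let $\eta\in(0,1]$, $T=\operatorname{prox}_{\eta/\beta}(S)$, $a\in(0,1)$, $b\in\mathbb R$, $\rho>0$ and $2<p\le\beta\rho^2$. Suppose that $G\ge0$ satisfies $\|G\|_{\mathrm L^p(0,a)}\le\rho$ and*
$$
\int_0^a\phi\,(S-b)\le(1-\eta)\int_0^a\phi\,G
$$
*for every bounded nondecreasing $\phi\ge0$. Then $\|(T-b)_+\|_{\mathrm L^p(0,a)}\le\rho$, and $T\le b+2\rho$ on $(0,a-2^{-p})$.*

*Proof.* See Appendix B.2.

**The high-dimensional target.** By Markov's inequality, a certified method rarely overestimates $\log Z$ by much, a fact also used by Grosse et al. (2015). It therefore suffices to construct two indistinguishable families of targets with very different $Z$.

We place the mass in thin tubes along a randomly drawn hypercube, or along a much smaller quotient of it. Both graphs mix quickly, and distinguishing them requires finding a collision. This last step is the classical lower bound for Simon's problem (Simon, 1997). Random labels were used to force local exploration by Childs et al. (2003), and the difficulty of estimating graph size by exploration was studied by Kanade et al. (2017). Here the graph must be realized by a smooth potential that satisfies a global LSI and reveals nothing away from the explored tubes.

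Fix integers $n\ge2$ and $m\ge10$. Put $D=2^m$ and $M=nm$, and fix an integer $2\le k\le M$. Let $S\subseteq\mathbb F_2^k$ be a subspace of dimension $s$. A *layout* assigns to each $u\in\mathbb F_2^k$ a point $y_u\in\mathbb R^n$ with $|y_u|\le D$, such that $y$ is constant on cosets of $S$ and $y_0=0$. For each edge $e=\{u,v\}$ of the hypercube, let
$$
b(x)=\big(1-|x|^2/9\big)_+^M,\qquad b_e(x)=\int_0^1b\big(x-(1-t)y_u-ty_v\big)\,\mathrm dt .
$$
Define
$$
\tau=2^{-s}\sum_eb_e,\qquad a(x)=4^{-M}(1+|x|^2)^{-2n}e^{-|x|^2/(2D^2)},\qquad U_{S,y}=-\log(a+\tau). \tag{4}
$$
The background $a$ does not depend on the graph. It directs all mass outside the tubes toward the origin, where the tubes begin.

**Lemma 2.** *There is a universal $C_1\ge1$ such that every $U_{S,y}$ satisfies Assumption 1 on $\mathbb R^n$ with $L=C_1M^2$ and $\mu=1/(C_1M^4D^2)$. Its normalizing constant satisfies*
$$
1\le\frac{Z}{k\,2^{k-s-1}\int b}\le3 .
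$$

*Proof.* See Appendix B.4.

Under the law $\mathbb P_s$, let $S$ be a uniform subspace of dimension $s$. Let the cosets other than $S$ receive independent uniform points of the ball of radius $D$.

**Lemma 3.** *For any algorithm making at most $Q\ge1$ local queries to $U_{S,y}$, there is a distribution $\nu$, independent of $s$, whose total variation distance from the output law under $\mathbb P_s$ is at most*
$$
(k+1)^4Q^2\Big[2^{s-k}+3D\big(16/\sqrt D\big)^n+2^{k+1}D\,(8/D)^n\Big].
$$

*Proof.* See Appendix B.5.

We can take $s$ close to $M$ and $\kappa$ close to $D^2$ on a logarithmic scale. The hidden difference in $\log Z$ is then close to $n\log D\approx\frac n2\log\kappa$.

## 4 Discussions

Under strong log-concavity, the energy is convex along every coupling, so the choice between optimal and triangular couplings has little effect. An LSI controls only the full Wasserstein gradient. Theorem 1 shows that the part discarded by a triangular parametrization can be essential.

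Theorem 2 identifies a second advantage of measure space: the Wasserstein flow can decrease the free energy without evaluating it. This advantage belongs to density-free implementations. Parametric Wasserstein methods with explicit densities are subject to the lower bound too. For auxiliary-variable methods, the theorem bounds the variational gap, and their marginal samples may still be accurate. A large gap is therefore not evidence of poor samples.

Several limitations remain. Theorem 1 compares idealized algorithms on unrestricted families. The targets in Theorem 2 are worst-case constructions, and the exponent $c$ is not optimized. We do not know whether a superpolynomial query bound holds for constant $\kappa$.

## A Auxiliary Results

A measure has Poincaré constant $P$ if $\operatorname{Var}f\le P\,\mathbb E|\nabla f|^2$ for all smooth $f$. Facts (F1)–(F4) can be found in Bakry et al. (2014, Chapters 4, 5 and 9).

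**(F1)** The law $\mathrm{Normal}(0,\mathrm I/\beta)$ satisfies the LSI with constant $\beta$. A product of measures with LSI constant $\mu$ has constant $\mu$, and a $K$-Lipschitz image has constant $\mu/K^2$. Reweighting by a function with values in $[a,b]\subset(0,\infty)$ gives constant $\mu a/b$.

**(F2)** The LSI with constant $\mu$ implies Poincaré constant $1/\mu$ and $\mathrm W_2(q,\pi)^2\le(2/\mu)\mathrm{KL}(q,\pi)$.

**(F3)** A density $e^{-W}$ on an open convex set with $\nabla^2W\succeq\mathrm I$ has Poincaré constant $1$.

**(F4)** Suppose $\pi$ has Poincaré constant $P$ and $\mathrm{KL}(q,\pi)\le A\,\mathrm{FI}(q,\pi)+B$ for all densities $q=f^2\pi$ with $f\in C_c^\infty$. Then $\mathrm{KL}(q,\pi)\le\big(A+(B+2)P/4\big)\mathrm{FI}(q,\pi)$ for all $q$.

**(F5)** (Efron–Stein.) For $u$ uniform on $\mathbb F_2^k$ with standard basis $e_1,\dots,e_k$, we have $\operatorname{Var}g(u)\le\frac14\sum_i\mathbb E(g(u)-g(u+e_i))^2$.

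**(F6)** (Ambrosio et al., 2005, Sections 10.1 and 10.4.) Suppose $q'$ minimizes $\gamma\mathcal H+\frac12\mathrm W_2(\cdot,q)^2$, and $X'\sim q'$ and $Y\sim q$ are optimally coupled. Then $\gamma\nabla\log q'(X')=Y-X'$.

**(F7)** (Vempala & Wibisono, 2019, Theorem 1.) Under Assumption 1, the Langevin iterates with $\gamma\le\mu/(4L^2)$ satisfy $\mathrm{KL}(q_t,\pi)\le e^{-\mu\gamma t}\mathrm{KL}(q_0,\pi)+8\gamma dL^2/\mu$.

## B Deferred Proofs

### B.1 Upper Bounds (Proofs of Propositions 1 and 2)

*Proposition 1(a).* Let $X\sim q_t$ and $Y=X-\gamma\nabla U(X)$, and couple $X'\sim q_{t+1}$ optimally with $Y$. Comparing $q_{t+1}$ with $q_t$ in the proximal problem gives
$$
\mathcal H(q_{t+1})+\mathbb E\langle\nabla U(X),X'-X\rangle+\tfrac1{2\gamma}\mathbb E|X'-X|^2\le\mathcal H(q_t).
$$
With smoothness and $\gamma=1/(2L)$, this yields $\mathcal F(q_{t+1})\le\mathcal F(q_t)-\frac L2\mathbb E|X'-X|^2$. By (F6),
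$$
\nabla\log(q_{t+1}/\pi)(X')=(X-X')/\gamma+\nabla U(X')-\nabla U(X),
$$
which has norm at most $3L|X'-X|$. The LSI now gives
$$
2\mu\,\mathrm{KL}(q_{t+1},\pi)\le18L\big(\mathrm{KL}(q_t,\pi)-\mathrm{KL}(q_{t+1},\pi)\big).
$$
Rearranging proves the claim.

*Proposition 1(b).* Start from $q_0=\mathrm{Normal}(0,\mathrm I_d/L)$. Since $|\nabla U(x)-Lx|\le\sqrt{Ld}+2L|x|$, we have $\mathrm{FI}(q_0,\pi)\le9Ld$. Hence $\mathrm{KL}(q_0,\pi)\le5\kappa d$. Apply (F7) with $\gamma=\mu\epsilon/(16L^2d)$.

*Proposition 2.* Use part (b) to draw $m\sim\rho$ with $\mathrm{KL}(\rho,\pi)\le d/2$. By (F2), $\operatorname{tr}\operatorname{Cov}\pi\le d/\mu$ and $\mathrm W_2(\rho,\pi)^2\le d/\mu$, so $\operatorname{tr}\operatorname{Cov}\rho\le4d/\mu$. Isotropic Gaussians minimize $\mathcal H$ at a given total variance. Therefore
$$
\mathcal H(\rho)\ge\mathcal H(\varphi)-\tfrac d2\log(4/\mu),\qquad \mathcal H(q)=\mathcal H(\varphi)+\tfrac d2\log L .
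$$
Smoothness gives $\mathcal E(q)\le U(m)+d/2$. Consequently,
$$
\mathbb E\,\mathrm{KL}(q,\pi)\le\mathrm{KL}(\rho,\pi)-\mathcal H(\rho)+\mathcal H(q)+\tfrac d2\le d+\tfrac d2\log(4\kappa)\le\tfrac d2\log\kappa+2d.\qquad\square
$$

### B.2 Confinement Under the Proximal Step (Proof of Lemma 1)

Fix $R>0$, and let $W=\min\{(T-b)_+,R\}$ and $\phi=W^{p-1}$. Then $\phi$ is a nonnegative, nondecreasing Lipschitz function of $T$. For small $\theta>0$, the function
$$
T^\theta=T-\theta\,\phi\,\mathbf 1_{(0,a)}
$$
is nondecreasing, because the jump introduced at $a$ points upward. Almost everywhere on $(0,a)$,
$$
(T^\theta)'\ge T'\big(1-\theta(p-1)W^{p-2}\big).
$$
Compare the proximal objective at $T^\theta$ and $T$, divide by $\theta$, and let $\theta\downarrow0$. This gives
$$
\int_0^a\phi\,(T-S)\le\frac{\eta(p-1)}\beta\int_0^aW^{p-2}\le\eta\rho^2\int_0^aW^{p-2}.
$$
Put $A=\|W\|_{\mathrm L^p(0,a)}$. The hypothesis and Hölder's inequality yield
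$$
A^p\le\int_0^a\phi\,(T-b)\le(1-\eta)\rho A^{p-1}+\eta\rho^2A^{p-2}.
$$
This is impossible if $A>\rho$. Letting $R\to\infty$ proves the norm bound.

If $T(u)>b+2\rho$ at some $u<a-2^{-p}$, then monotonicity gives $\int_0^a(T-b)_+^p>\rho^p$, a contradiction. $\square$

### B.3 Separation of the Geometries (Proof of Theorem 1)

**Regularity and part (a).** The first component of $\Psi$ in (3) has $x$-derivative $1-\chi'h\in[\frac12,\frac32]$. Thus $\Psi$ is a bi-Lipschitz diffeomorphism with $\det\nabla\Psi\in[\frac12,\frac32]$. Since $\Psi(0)=0$, the origin is the only critical point of $V$.

The second derivatives of $\Psi_1$ are bounded and vanish for $|x|>30$, while $|\Psi_1|\le41$ for $|x|\le30$. Hence $\|\nabla^2V\|\le L_0$ for some $L_0\ge1$.

The image of $\mathrm{Normal}(0,\mathrm I_2/\beta)$ under $\Psi^{-1}$ has density proportional to $e^{-\beta V}\det\nabla\Psi$. By (F1), $\pi$ satisfies the LSI with constant $\beta\mu_0$, where $\mu_0=1/(3\operatorname{Lip}(\Psi^{-1})^2)$. The same density comparison gives
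$$
\pi(|y|\ge w)\le6e^{-\beta w^2/2}. \tag{5}
$$
Since $\mathrm{KL}(\varphi,\pi)=O(\beta)$, part (a) follows from Proposition 1.

**The forces.** Write $\partial_xV=x-g$, where $g=\chi h+(x-\chi h)\chi'h$. Then
$$
|g|\le32\ \text{ everywhere},\qquad g(x,y)=h(y)\ \text{ for }|x|\le6. \tag{6}
$$
For $|x|\le6$ and $y\in[-2w,-w]$, we have $h(y)=-10-y$, so $\partial_yV=10+x+2y\ge3$. For $\eta\le1/L_0$, the map $y\mapsto y-\eta\,\partial_yV(x,y)$ is nondecreasing. Together, these facts give
$$
y-\eta\,\partial_yV(x,y)+2w\le(1-\eta)(y+2w)_+\qquad\text{for }|x|\le6,\ y\le-w. \tag{7}
$$

**The invariant.** Use the uniform coordinates of (2). Set $\rho=w/2$ and $p=\beta\rho^2$, and take $\beta$ large enough that $p>2$. For a standard normal $z$, let
$$
a_t=\mathbb P(z>3)+t2^{-p},\qquad v_t=\mathbb P(z>2w)-t2^{-p}.
$$
For $t\le2^p/100$, we have $a_t\le0.02$ and $0.48\le v_t\le0.5$. We claim that, for these $t$, both $T=T_t$ and its reflection $T(u)=-T_t(1-u_1,1-u_2)$ satisfy the following.

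1. On $(0,1-a_t)$, the $\mathrm L^p$ norm of $(T_1-3)_+$ is at most $\rho$, and $T_1\le3+2\rho$.
2. For almost every $u_1\in(a_t,1-a_t)$, on $(0,v_t)$ the $\mathrm L^p$ norm of $(T_2(u_1,\cdot)+2w)_+$ is at most $\rho$, and $T_2(u_1,\cdot)\le-w$.

At $t=0$ both norms vanish and the pointwise bounds hold. Since $V$ is even, the reflected maps obey the same recursion. It is therefore enough to carry out the induction step for $T=T_t$. Put $\eta=\beta\gamma_t\le1/L_0$.

For $u_1\in(a_t,1-a_t)$, claim 1 and its reflection give $|T_1(u_1)|\le6$. By claim 2, inequality (7) applies at $T(u_1,u_2)$ for $u_2<v_t$. Apply Lemma 1 with $a=v_t$, $b=-2w$ and $G=(T_2(u_1,\cdot)+2w)_+$. This proves claim 2 at time $t+1$.

The input to the proximal step for the first component is
$$
S=(1-\eta)T_1+\eta\bar g,\qquad\bar g(u_1)=\int_0^1g(T(u_1,u_2))\,\mathrm du_2 .
$$
For almost every $u_1\in(a_t,1-a_t)$, claim 2, its reflection and (6) show that the integrand lies in $[-10,-9]$ on $(0,v_t)$ and in $[9,10]$ on $(1-v_t,1)$. It is bounded by $11$ elsewhere. Hence
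$$
|\bar g(u_1)|\le v_t+11(1-2v_t)\le1 .
$$
On $(0,a_t)$ we still have $\bar g\le32$. Thus, for bounded nondecreasing $\phi\ge0$,
$$
\int_0^{1-a_t}\phi\,\bar g\le\Big(1+\frac{31a_t}{1-a_t}\Big)\int_0^{1-a_t}\phi\le3\int_0^{1-a_t}\phi .
$$
Lemma 1 therefore applies with $a=1-a_t$, $b=3$ and $G=(T_1-3)_+$. This proves claim 1 at time $t+1$.

**Part (b).** For $t\le2^p/100$, the invariant gives
$$
q_t(|y|\ge w)\ge2v_t(1-2a_t)\ge0.9 .
$$
By (5) and the data processing inequality,
$$
\mathrm{TV}(q_t,\pi)\ge0.9-6e^{-\beta w^2/2},\qquad\mathrm{KL}(q_t,\pi)\ge0.9\big(\beta w^2/2-\log6\big)-\log2 .
$$
Since $p$ is a fixed multiple of $\beta$, part (b) follows for large $\beta$. $\square$

### B.4 Smoothness and the Log-Sobolev Inequality (Proof of Lemma 2)

Write $U=U_{S,y}$, $P=a+\tau$ and $a=e^{-\psi}$. In this proof, $C$ denotes universal constants. We have $\tau=b*\sigma$, where $\sigma$ is a measure on the drawn edges with total mass $k2^{k-s-1}\le4^M$. In particular, $\tau$ vanishes outside the ball of radius $D+3<2D$.

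**Step 1: Pointwise bounds.** Since $D^n=2^M$ and $1+4D^2\le D^3$, definition (4) gives
$$
a(x)\ge2^{-9M}\qquad\text{for }|x|\le2D. \tag{8}
$$
At least $k2^s/2\ge2^s$ edges have an endpoint in $S$, and each such endpoint is drawn at the origin. Take one of these edges and $|x|\le1$. A parameter interval of length $1/D$ on the edge lies within distance $2$ of $x$, so $b_e(x)\ge(5/9)^M/D\ge4^{-M}$. Therefore
$$
a(x)\le\tau(x)\qquad\text{for }|x|\le1. \tag{9}
$$

**Step 2: Smoothness.** Let $\vartheta(x)=(1-|x|^2/9)_+$. For $j=1,2$, we have $\|\nabla^jb\|\le M^j\vartheta^{M-j}$. Hölder's inequality gives
$$
\|\nabla^j\tau\|\le M^j\,(\vartheta^{M-j}*\sigma)\le(4M)^j\,\tau^{1-j/M}.
$$
By (8), on $|x|\le2D$,
$$
\|\nabla^j\tau\|/P\le(4M)^jP^{-j/M}\le(2^{11}M)^j .
$$
Also,
$$
\nabla\psi(x)=\frac{4nx}{1+|x|^2}+\frac{x}{D^2}.
$$
Thus $|\nabla\psi|\le M$ on that ball, and $\|\nabla^2\psi\|\le M$ everywhere. Inside the ball we use $\nabla^2U=-\nabla^2P/P+\nabla P\nabla P^\top/P^2$, and outside it we use $U=\psi$. This gives $\|\nabla^2U\|\le CM^2$ and $|\nabla U(0)|^2\le CM^2$.

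**Step 3: A Poincaré inequality for the tubes.** After normalization, $\tau$ is the law of $Y+\xi$. Here $\xi$ has density proportional to $b$, and
$$
Y=(1-t)y_u+ty_{u+e_i},
$$
where $u,i,t$ are uniform and all four variables are independent.

Let $f$ be smooth and bounded with bounded gradient. Put $g(y)=\mathbb Ef(y+\xi)$ and $J=\mathbb E|\nabla f(Y+\xi)|^2$. Jensen's inequality gives $\mathbb E|\nabla g(Y)|^2\le J$. Each edge has length at most $2D$, so Cauchy–Schwarz along the edge gives
$$
\mathbb E\big(g(Y)-g(y_u)\big)^2\le4D^2J,\qquad\mathbb E\big(g(y_{u+e_i})-g(y_u)\big)^2\le4D^2J .
$$
By (F5), $\operatorname{Var}g(y_u)\le kD^2J$. Hence $\operatorname{Var}g(Y)\le(8+2k)D^2J$.

Since $-\nabla^2\log b\succeq(2M/9)\mathrm I\succeq\mathrm I$ on the open ball of radius $3$, (F3) gives $\mathbb E\operatorname{Var}(f(Y+\xi)\mid Y)\le J$. Adding the two variances,
$$
\operatorname{Var}f(Y+\xi)\le3MD^2J. \tag{10}
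$$

**Step 4: The background.** Integrating $\operatorname{div}(xf^2a)$ over $\mathbb R^n$ gives
$$
\int f^2\big(\langle x,\nabla\psi\rangle-n\big)a=2\int f\langle x,\nabla f\rangle a\le\int f^2\frac{|x|^2}{D^2}a+D^2\int|\nabla f|^2a .
$$
The terms containing $|x|^2/D^2$ cancel. The remaining coefficient on the left satisfies
$$
\frac{4n|x|^2}{1+|x|^2}-n\ge n-2n\mathbf 1_{\{|x|\le1\}} .
$$
With (9), this yields
$$
\int f^2a\le2\int f^2\tau+D^2\int|\nabla f|^2a. \tag{11}
$$
Taking $f=1$ gives $\int\tau\le Z\le3\int\tau$, which is the claim about $Z$. Taking $f$ with $\int f\tau=0$ and using (10) gives
$$
\int f^2P\le9MD^2\int|\nabla f|^2P .
$$
Thus $\pi$ has Poincaré constant $9MD^2$.

**Step 5: The LSI.** Let $q=f^2\pi$ be a density with $f\in C_c^\infty$, and put $I=\mathrm{FI}(q,\pi)$. We bound the three terms of $\mathrm{KL}(q,\pi)=\mathcal H(q)+\mathcal E(q)+\log Z$.

Expanding the Gaussian LSI gives $\mathcal H(q)\le\frac12\mathbb E_q|\nabla\log q|^2$. Integration by parts and Step 2 give
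$$
\mathbb E_q|\nabla\log q|^2=I+2\,\mathbb E_q\Delta U-\mathbb E_q|\nabla U|^2\le I+CM^3 .
$$

For the energy, let $\zeta(x)=(|x|-2D)_+\,x/|x|$. Then $\operatorname{div}\zeta\le n$. Moreover, $\langle\zeta,\nabla U\rangle\ge|\zeta|^2/D^2$, because $U=\psi$ wherever $\zeta\ne0$. Integration by parts gives
$$
\frac{\mathbb E_q|\zeta|^2}{D^2}\le n+\mathbb E_q\langle\zeta,\nabla\log(q/\pi)\rangle\le n+\frac{\mathbb E_q|\zeta|^2}{2D^2}+\frac{D^2}2I .
$$
Since $|x|\le2D+|\zeta|$, it follows that $\mathbb E_q|x|^2/D^2\le8+4n+2D^2I$. The inequality $\log(1+|x|^2)\le2\log D+|x|^2/D^2$ gives
$$
U\le\psi\le5M+3n|x|^2/D^2 .
$$

Finally, $\log Z\le\log(3\cdot4^M6^n)\le3M$. Altogether,
$$
\mathrm{KL}(q,\pi)\le CMD^2\,I+CM^3 .
$$
By (F4) and Step 4, $\mathrm{KL}(q,\pi)\le CM^4D^2\,\mathrm{FI}(q,\pi)$ for all $q$. $\square$

### B.5 Indistinguishability (Proof of Lemma 3)

**A simulated oracle.** The simulator maintains a set $K\subseteq\mathbb F_2^k$ of vertices whose positions it has read. Initially $K=\{0\}$. On a query $x$, it proceeds as follows.

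1. If some $u\in K$ has $|y_u-x|\le\sqrt D$, it takes the first such $u$ and adds all neighbors of $u$ to $K$.
2. It returns the germ at $x$ of $-\log\big(a+\sum_{e\subseteq K}b_e\big)$.

We extend the algorithm arbitrarily to inconsistent answers, keeping its budget. Let $K_j$ be the set after query $j$, and let $K_j^+$ consist of $K_j$ and its neighbors. Then
$$
|K_j^+|\le N:=(k+1)^2Q .
$$
Call step $j$ *regular* if no two distinct vertices of $K_j^+$ are congruent modulo $S$, and the positions of $K_j$ are pairwise more than $2\sqrt D$ apart.

The *reference run* uses the simulator with independent uniform positions for all nonzero vertices. Let $\nu$ be its output law, which does not depend on $s$.

**The simulated run is close to the reference run.** Draw $S$ independently of the reference run. A fixed nonzero vector lies in $S$ with probability at most $2^{s-k}$. A fresh position lies within $2\sqrt D$ of a given point with probability at most $(2/\sqrt D)^n$. Hence all steps of the reference run are regular except with probability
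$$
N^22^{s-k}+N^2(2/\sqrt D)^n. \tag{12}
$$
Now let the simulator read from a layout drawn from $\mathbb P_s$. Until a congruence occurs, each new vertex belongs to a new coset and so has a fresh uniform position. The two runs can therefore be coupled to coincide, with every step regular, outside an event of probability at most (12).

**The simulated answers are correct.** In the simulated run under $\mathbb P_s$, condition on $S$, the algorithm's randomness, and all positions read through step $j$. These determine the $j$th query $x$ and whether the step is regular. The cosets that miss $K_j$ still have independent uniform positions.

Suppose step $j$ is regular. Since $0,e_i\in K_j^+$, no $e_i$ lies in $S$. Thus $S$ acts freely on the edges, and $\tau$ is the sum of one $b_e$ from each orbit. There are three kinds of orbit.

1. *Both endpoint cosets meet $K_j$.* Choose a representative $\{u,v\}$ with $u\in K_j$. Then $v\in K_j^+$ is congruent to a member of $K_j$, so $v\in K_j$. By regularity, the orbit has only one edge inside $K_j$. These orbits give exactly the simulator's sum.

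2. *Exactly one endpoint coset meets $K_j$.* There are at most $N$ such orbits. Each has a representative $\{u,v\}$ with $u\in K_j$ and $y_v$ uniform. We have $|y_u-x|>\sqrt D$. Otherwise, separation would force the simulator to have selected $u$ at step $j$, which would put $v$ in $K_j$.

3. *Neither endpoint coset meets $K_j$.* There are at most $k2^k$ such orbits, and each has independent uniform endpoints.

The answer is correct unless a segment of the second or third kind comes within distance $3$ of $x$. Since segments have length at most $2D$, this would imply
$$
|(1-t)y_u+ty_v-x|\le4\quad\text{for some }t\in\{0,1/D,\dots,1\}. \tag{13}
$$
For the second kind, (13) forces $t\ge(\sqrt D-4)/(2D)\ge1/(4\sqrt D)$. For each such $t$, its probability is at most $(4/(tD))^n\le(16/\sqrt D)^n$. For the third kind, one of $t$ and $1-t$ is at least $1/2$, so the probability for each $t$ is at most $(8/D)^n$.

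A union bound shows that some regular step has an incorrect answer with probability at most
$$
2DQ\Big[N(16/\sqrt D)^n+k2^k(8/D)^n\Big]. \tag{14}
$$
When all answers are correct, the simulated run equals the true run. Adding (12) and (14) and using $kQ\le N$ proves the lemma. $\square$

### B.6 Query Lower Bound (Proof of Theorem 2)

**Parameters.** Let $\alpha=\delta/11$, $\theta=\alpha/24$ and $c=\alpha/64$. Set
$$
n=\begin{cases}d&\text{if }d\le\kappa^{2\theta},\\ \lfloor\kappa^\theta\rfloor&\text{otherwise,}\end{cases}\qquad m=\Big\lfloor\frac{1-\alpha}2\log_2\kappa\Big\rfloor,\qquad r=\lfloor d/n\rfloor .
$$
With $M=nm$, put
$$
g=\lfloor\alpha M\rfloor,\qquad k=M-2g,\qquad s_*=M-3g .
$$
If $d$ and $\kappa$ are large in terms of $\alpha$, then so are $n$ and $m$, and
$$
\begin{gathered}
C_1^2M^6D^2\le C_1^2\kappa^{\alpha/2}(\log_2\kappa)^6\kappa^{1-\alpha}\le\kappa,\qquad m+4n\le\alpha M/2\le g,\\
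rn\ge(1-\alpha)d,\qquad m\ge\tfrac{1-2\alpha}2\log_2\kappa\ge\tfrac14\log_2\kappa .
\end{gathered} \tag{15}
$$

**The targets.** Split $x\in\mathbb R^d$ into $r$ blocks $x^{(j)}\in\mathbb R^n$ and a remainder $x'$. Using the same $(S,y)$ in every block, define
$$
U(x)=\sum_{j=1}^rU_{S,y}(x^{(j)})+\tfrac12|x'|^2 .
$$
By Lemma 2 and (F1), this potential satisfies Assumption 1 with the constants of Lemma 2. By (15), their ratio is at most $\kappa$. A dilation independent of $(S,y)$ therefore makes $U$ satisfy Assumption 1 with the prescribed $\mu$ and $L$. Lemma 2 also gives a number $Z_*$, independent of $s$, $S$ and $y$, such that
$$
2^{-rs}Z_*\le Z\le3^r2^{-rs}Z_*. \tag{16}
$$

**The method cannot distinguish the two families.** One query to $U$ can be answered with $r\le d$ queries to $U_{S,y}$. Since $n\ge\frac12\min\{d,\kappa^\theta\}$, the budget satisfies
$$
dQ\le\kappa^{\alpha n/32}\le2^{g/4}.
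$$
For $s\in\{0,s_*\}$, the bracket in Lemma 3 is at most
$$
2^{-g}+3\cdot2^{m+4n-M/2}+2\cdot2^{m+3n-2g}\le6\cdot2^{-g}.
$$
Each of the two output laws is thus within $6M^42^{-g/2}\le\alpha$ of $\nu$, for large $M$. They are within $2\alpha$ of each other.

**Certification forces a gap.** Under $\mathbb P_{s_*}$, certification and (16) give $\mathbb E\,e^{-\widehat{\mathcal F}}\le3^r2^{-rs_*}Z_*$. By Markov's inequality, the event
$$
e^{-\widehat{\mathcal F}}\le3^r2^{-rs_*}Z_*/\alpha
$$
has probability at least $1-\alpha$. Under $\mathbb P_0$, it therefore has probability at least $1-3\alpha$. By averaging, the same is true for some fixed layout with $S=\{0\}$.

For that layout, $Z\ge Z_*$. On the event above, (15) gives
$$
\Gamma:=\widehat{\mathcal F}+\log Z\ \ge\ rs_*\log2-r\log3-\log(1/\alpha)\ \ge\ (1-7\alpha)\frac d2\log\kappa=:\Gamma_0
$$
for large $\kappa$. This proves the probability bound.

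Certification also gives $\mathbb E(-\Gamma)_+\le\mathbb E\,e^{-\Gamma}\le1$. Hence
$$
\mathbb E\,\Gamma\ge(1-3\alpha)\Gamma_0-1\ge(1-\delta)\frac d2\log\kappa .
$$

For an explicit method, $\Gamma=\log(q/\pi)(X)$, so $\mathbb E\,\Gamma=\mathbb E\,\mathrm{KL}(q,\pi)$. Finally, the set $A=\{q\ge e^{\Gamma_0}\pi\}$ satisfies $\pi(A)\le e^{-\Gamma_0}$ and $\mathbb E\,q(A)\ge1-3\alpha$. Therefore
$$
\mathbb E\,\mathrm{TV}(q,\pi)\ge1-3\alpha-e^{-\Gamma_0}\ge1-\delta.\qquad\square
$$
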